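\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\rank}{rank}

\title[Ridgeless Least Squares with Fixed Effects]{Prediction Risk and Estimation Risk of the Ridgeless Least Squares Estimator with Multiway Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Exact risk formulas for the minimum $\ell_2$ norm (ridgeless) least squares estimator are now available for many dense designs. They do not cover regressions on dummy variables, a common source of overparameterization in panel and grouped data. We determine the limits of prediction risk and estimation risk for $k\ge3$ randomly crossed sets of fixed effects with a bounded average number of observations per level. The limits are finite when there are as many parameters as observations. They diverge at a single point, the satisfiability threshold of random $k$-XORSAT, and we find the exact order of the divergence. Serial dependence in the errors matters only through a trace, whereas clustering on the factors contributes nothing to the peak. The main step is a bound on the number of small eigenvalues of the sparse Gram matrix, valid at every scale and on both sides of the threshold.
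\end{abstract}

\maketitle

\section{Introduction}

The ridgeless least squares estimator has become the standard model for studying why overparameterized methods can fit noisy data and still predict well \cite{BLLT,HMRT}. In the linear regression
\[
y_i=x_i^\top\beta+\varepsilon_i,\qquad x_i\in\R^p,\quad i=1,\dots,n,
\]
with isotropic Gaussian features, i.i.d.\ errors of variance $\sigma^2$, and $p/n\to\gamma>1$, the variance part of its prediction risk tends to $\sigma^2/(\gamma-1)$. This gives the double descent peak at $p=n$.

Lee and Lee \cite{LL} asked what remains of this picture for time series and grouped data. For left-spherical designs, they showed that the expected variance depends on the error covariance matrix $\Omega$ only through $\Tr(\Omega)$. They conjectured that this is approximately true for other designs. Their motivating example is a wage regression on indicators of age, degree and field of study, with errors clustered by field. Such a design is far from left-spherical, since each row has only a few nonzero entries, all equal to one. Moreover, the clusters are themselves regressors. The example raises two questions:
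\begin{itemize}
\item What is the risk of the ridgeless estimator when the regressors are fixed effects, and where is its peak?
\item Which kinds of error dependence are then summarized by $\Tr(\Omega)$?
\end{itemize}

Existing results do not answer them. Work on dependent samples, such as \cite{MH,NI}, concerns dense features. Huang, Ye, Laha and Austern \cite{HYLA} show that zeros in the variance profile of a design can move and multiply the peaks. They work with a vanishing ridge penalty rather than the ridgeless estimator itself. With two sets of fixed effects, the Gram matrix is a graph Laplacian up to signs, and Jochmans and Weidner \cite{JW} bound the variance through the connectivity of the graph. That representation is lost with three or more sets.

In this case the design is the incidence matrix of a sparse random hypergraph. Its limiting spectral distribution \cite{BL,BLS} and its asymptotic rank \cite{CEGHR} are understood. The rank is governed by the threshold for solving random linear equations modulo two with $k$ unknowns each, known as $k$-XORSAT \cite{DM,PS}. However, the ridgeless variance is a sum of reciprocals of positive eigenvalues. One very small eigenvalue can dominate it without affecting either the rank or the limiting spectrum. The lower bounds on small singular values in \cite{BR,DZ} require degrees of order at least $\log n$, and those in \cite{BDH} require exactly regular degrees.

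The main contribution of this paper is the exact limit of both risks with $k\ge3$ sets of fixed effects, for every value of $\gamma$ except one. The exception is the XORSAT threshold $\gamma_k>1$, near which the variance is of exact order $|\gamma-\gamma_k|^{-1}$. To obtain the limit, we prove that the Gram matrix has at most $Cnt^{1+c}$ eigenvalues in $(0,t]$, simultaneously for all $t>0$. We know of no earlier polynomial lower bound on its smallest positive eigenvalue that holds arbitrarily close to the threshold. We then find that the trace formula survives under serial dependence but fails under clustering on the factors, by a ratio that is unbounded near $\gamma_k$ and tends to one as $\gamma\to\infty$.

Our analysis has two main limitations. The factors are independent and balanced and have no interactions, so the model is a stylized version of the wage regression. Also, we study risks conditional on the design and prove convergence in probability. We make no claim about their expectations over the design.

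\section{The Framework with Multiway Fixed Effects}

Write $y=X\beta+\varepsilon$ and $\hat\beta:=X^\dagger y$, where $X^\dagger$ is the Moore--Penrose inverse. There are $k$ factors with $m$ levels each, so $p=km$. The design consists of $k$ \emph{blocks}, $X=[X_1,\dots,X_k]$, where $X_g\in\{0,1\}^{n\times m}$ contains the indicators of factor $g$.

\begin{assumption}\label{as:X}
The number $k\ge3$ is fixed. The $nk$ factor levels of the observations are independent and uniform on $\{1,\dots,m\}$. As $m\to\infty$, $n/m\to d\in(0,\infty)$.
\end{assumption}

Thus $d$ is the average number of observations per level, and $p/n\to\gamma:=k/d$.

\begin{assumption}\label{as:e}
$\E[\varepsilon\mid X,\beta]=0$ and
\[
\Omega:=\E[\varepsilon\varepsilon^\top\mid X,\beta]=\Omega_0+\sum_{g=1}^k\tau_g^2X_gX_g^\top .
\]
Here the $\tau_g^2$ are constants, and $\Omega_0$ is nonrandom and positive semidefinite, with $\|\Omega_0\|=O(1)$ and $\Tr(\Omega_0)/n\to\sigma^2$.
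\end{assumption}

With $\tau^2:=\sum_g\tau_g^2$, we have $\Tr(\Omega)/n\to\sigma^2+\tau^2$.

\begin{example}[Serially Dependent Errors]
Stationary errors that are independent of $(X,\beta)$ and have a bounded spectral density, such as AR(1) errors, satisfy Assumption~\ref{as:e} with $\tau^2=0$.
\end{example}

\begin{example}[Errors Clustered on the Factors]
Suppose that each level of factor $g$ receives an independent shock of variance $\tau_g^2$, shared by all observations at that level. Adding idiosyncratic noise of variance $\sigma^2$ gives Assumption~\ref{as:e} with $\Omega_0=\sigma^2I$.
\end{example}

Let $x_0$ be an independent test observation and $\Sigma:=\E[x_0x_0^\top]$. The prediction and estimation risks are
\[
R_P(\hat\beta\mid X):=\E[(x_0^\top\hat\beta-x_0^\top\beta)^2\mid X],\qquad
R_E(\hat\beta\mid X):=\E[\|\hat\beta-\beta\|^2\mid X].
\]
Their variance components are
\[
\Var_\Sigma(\hat\beta\mid X):=\Tr(X^\dagger\Omega X^{\dagger\top}\Sigma),\qquad
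\Var(\hat\beta\mid X):=\Tr(X^\dagger\Omega X^{\dagger\top}).
\]
We treat these first and then add the bias components.

\section{The Variance Components of Prediction and Estimation Risks}

\subsection{The threshold and the limiting spectrum}

\begin{definition}[XORSAT Threshold]
For $q\in[0,1]$, let
\[
\Psi_d(q):=e^{-dq^{k-1}}-1+dq^{k-1}-\frac{d(k-1)}k\,q^k .
\]
Define
\[
d_k:=\sup\{d:\max_q\Psi_d(q)=0\},\qquad \gamma_k:=k/d_k,\qquad \nu(d):=1-\frac dk+\max_q\Psi_d(q).
\]
\end{definition}

Since $\Psi_k(1)>0$, we have $\gamma_k>1$. For instance, $\gamma_3\approx1.089$ and $\gamma_4\approx1.024$.

For $z>0$, let $A_z\in(0,1]$ solve the distributional equation
\begin{equation}\label{eq:rde}
A_z\overset d=\Big(1+\sum_{i=1}^N\frac1{S_i}\Big)^{-1},\qquad S_i:=z+\sum_{j=1}^{k-1}A_z^{ij},
\end{equation}
where $N\sim\Poi(d)$ and the copies $A_z^{ij}$ of $A_z$ are all independent. Let $W_z$ be the sum of $k$ independent copies of $A_z$. Both variables decrease stochastically as $z\searrow0$, and we call their limits $A_0$ and $W_0$. The following lemma is assembled from known results.

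\begin{lemma}\label{lem:known}
Let Assumption~\ref{as:X} hold. Equation \eqref{eq:rde} has a unique solution, and the following limits hold in probability.
\begin{itemize}
\item[(i)] The spectral distribution of $X^\top X$ converges weakly to the law $\mu_d$ determined by $\int z(s+z)^{-1}\mu_d(\mathrm ds)=\E A_z$. The diagonal of $z(X^\top X+zI)^{-1}$, averaged over any block, tends to $\E A_z$. Also, $m^{-1}\Tr(XX^\top+zI)^{-1}\to d\,\E(z+W_z)^{-1}$.
\item[(ii)] $\dim(\ker X)/p\to\mu_d(\{0\})=\nu(d)$.
\end{itemize}
\end{lemma}

The candidate for the limiting variance is therefore
\begin{equation}\label{eq:V}
V(d):=k\int_{(0,\infty)}\frac{\mu_d(\mathrm ds)}s=k\lim_{z\searrow0}\frac{\E A_z-\nu(d)}z .
\end{equation}
Lemma~\ref{lem:known} shows neither that $V(d)$ is finite nor that the limits in $z$ and $m$ can be exchanged.

\subsection{The small eigenvalues}

The next theorem supplies both facts.

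\begin{theorem}\label{thm:small}
Let Assumption~\ref{as:X} hold with $d\ne d_k$. For every $\omega>0$ there are $C,c>0$ such that, for all large $m$, with probability at least $1-\omega$,
\[
\#\{\text{eigenvalues of $X^\top X$ in }(0,t]\}\le Cn\,t^{1+c}\qquad\text{for all }t>0 .
\]
If $d<d_k$, then on the same event every $y\in\R^n$ can be written as $y=Xb$ with $\|b\|_\infty\le C\|y\|_\infty$.
\end{theorem}

In particular, the smallest positive eigenvalue is at least $(Cn)^{-1/(1+c)}$. The last statement has a sharp threshold, because $n-\rank X$ is of order $n$ when $d>d_k$.

\begin{proof}[Sketch of Proof]
As in \cite{RV}, we treat concentrated and spread vectors separately, but we do so in $\ell_1$. Suppose first that $d<d_k$. The aim is $\|v\|_1\le C\|X^\top v\|_1$.

For concentrated $v$, this follows from expansion, by an argument from sparse recovery \cite{BGIKS}. For spread $v$, we merge a small fraction of the levels in pairs. The merged design still has almost full row rank. Its entries are integers, so L\"uck's argument \cite{Luck} shows that it has few small singular values. Hence its approximate null vectors have small metric entropy. Splitting the merged levels again supplies enough fresh randomness to exclude all of them.

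Exponential weights, as in \cite{CT}, then improve the $\ell_1$ bound to an $\ell_\alpha$ bound for some $\alpha>1$. Testing that bound on a Gaussian vector in the low eigenspace counts the eigenvalues.

When $d>d_k$, both kernels of $X$ are large. We run a similar argument on the columns of the 2-core, after eliminating those of degree two. The other columns are recovered along the decomposition used for XORSAT in \cite{IKKM}.
\end{proof}

\subsection{The limit of the variance components}

\begin{theorem}\label{thm:var}
Let Assumptions~\ref{as:X} and~\ref{as:e} hold with $d\neq d_k$. Then $V(d)<\infty$, and both $\Var_\Sigma(\hat\beta\mid X)$ and $\Var(\hat\beta\mid X)/m$ converge in probability to
\[
\sigma^2V(d)+\tau^2\,(1-\nu(d)).
\]
\end{theorem}

Complete proofs of all the results are in the appendix.

\section{The Bias Components of Prediction and Estimation Risks}

\subsection{The bias and the total risk}
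For the bias we use the random-effects hypothesis of \cite{DW}, scaled so that $\E(x_0^\top\beta)^2=r^2$.

\begin{assumption}\label{as:b}
$\beta$ is independent of $X$, and $\E[\beta\beta^\top]=r^2I/k$.
\end{assumption}

\begin{corollary}\label{cor:risk}
Let Assumptions~\ref{as:X}, \ref{as:e} and~\ref{as:b} hold with $d\ne d_k$. Then both $R_P(\hat\beta\mid X)$ and $R_E(\hat\beta\mid X)/m$ converge in probability to
\[
r^2\nu(d)+\tau^2(1-\nu(d))+\sigma^2V(d).
\]
For $\gamma>\gamma_k$, this equals $r^2(1-1/\gamma)+\tau^2/\gamma+\sigma^2V(d)$.
\end{corollary}

\subsection{The descent curve}
The first two terms are bounded, so any peak comes from $V$.

\begin{theorem}\label{thm:peak}
Let $k\ge3$.
\begin{itemize}
\item[(i)] $V$ is continuous on $(0,\infty)\setminus\{d_k\}$, and $V(d_k)=\infty$.
\item[(ii)] There are $c,C>0$ such that, for all $d\neq d_k$ close to $d_k$,
\[
\frac c{|d-d_k|}\le V(d)\le\frac C{|d-d_k|}.
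\]
\item[(iii)] For $\gamma>\gamma_k$, we have $V(d)=d\,\E[1/W_0]>1/(\gamma-1)$. On this range $\gamma V(k/\gamma)$ is nonincreasing in $\gamma$, and it tends to $1$ as $\gamma\to\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
The limiting risk is finite at $p=n$. The displacement of the peak is not explained by levels that never occur in the sample. Indeed, $\Psi_{d_k}(1)<0$ says that at the threshold the number of observed levels, about $p(1-e^{-d_k})$, still exceeds $n$ by a positive fraction.
\end{remark}

\begin{remark}
The components $\sigma^2$ and $\tau^2$ contribute equally to $\Tr(\Omega)/n$. For $\gamma>\gamma_k$, their weights in the risk are $V(d)$ and $1/\gamma$. The ratio of the weights falls from $\infty$ to $1$ as $\gamma$ increases. Thus, under clustering on the factors, the trace formula of \cite{LL} is accurate for heavily overparameterized models and arbitrarily inaccurate near the peak.
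\end{remark}

\appendix

\section{Auxiliary results}

Constants $C,c>0$ do not depend on $m$ and may change between lines. A statement holds \emph{with large probability} if, for each $\omega>0$, its constants can be chosen so that it has probability at least $1-\omega$ for large $m$. We write w.h.p.\ for probability tending to one. For vectors with $O(n)$ entries, put
\[
|v|_\alpha:=\Big(\frac1n\sum_j|v_j|^\alpha\Big)^{1/\alpha}.
\]

We identify a $0/1$ matrix with the bipartite graph on its rows and columns. The column degrees of $X$ are binomial, so $\sum_j\deg(j)^l=O_P(n)$ for each $l$. By Cauchy--Schwarz, with large probability,
\begin{equation}\label{eq:deg}
\text{any $\delta n$ columns have total degree at most }C\sqrt\delta\,n .
\end{equation}

For an integer matrix $M$, the product of the positive eigenvalues of $M^\top M$ is, up to sign, a coefficient of its characteristic polynomial. It is therefore at least one. As in \cite{Luck}, taking logarithms gives
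\begin{equation}\label{eq:luck}
\#\{\text{eigenvalues of $M^\top M$ in }(0,t]\}\le\|M\|_F^2/\log(1/t),\qquad 0<t<1.
\end{equation}

\subsection{The local limit and the rank}

\begin{proof}[Proof of Lemma~\ref{lem:known}]
Seen from a random column of any block, the graph of $X$ converges locally in probability to a tree. In this tree each column has $\Poi(d)$ child rows and each row has $k-1$ child columns. Seen from a row, the limit consists of $k$ such trees joined at that row.

The adjacency operators of these trees are essentially self-adjoint, and averages of diagonal resolvent entries converge along the local limit \cite{BL,BLS}. Schur complements give \eqref{eq:rde} at a column and $(z+W_z)^{-1}$ at a row. The recursion is monotone. Its extreme boundary conditions, $0$ and $1$, correspond to truncations of the tree, which have the same limit. This proves uniqueness and (i).

For (ii), we use the following case of \cite[Theorem 1.1]{CEGHR}. Consider a uniformly random $0/1$ matrix with $k$ ones per row and prescribed column degrees. Let these degrees be i.i.d., subject to compatibility, with generating function $D$, mean $\bar d$ and finite third moment. Then, over any field,
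\begin{equation}\label{eq:rank}
\frac{\#\text{rows}-\rank}{\#\text{columns}}\to\max_{q\in[0,1]}\Big\{D(1-q^{k-1})-1+\bar dq^{k-1}-\frac{\bar d(k-1)}kq^k\Big\}
\end{equation}
in probability. By \eqref{eq:luck}, the normalized nullity over $\R$ tends to the atom at zero of the limiting spectrum. That atom depends only on the local limit. Hence \eqref{eq:rank} holds over $\R$ for any random $0/1$ matrix with $k$ ones per row and the same local limit. Poisson degrees give (ii).
\end{proof}

Let $q_*$ be the largest root in $[0,1]$ of
\begin{equation}\label{eq:fp}
q=1-e^{-dq^{k-1}},
\end{equation}
and put $\lambda:=dq_*^{k-1}$ and $\rho:=(k-1)d(1-q_*)$. At any root $q$ of \eqref{eq:fp}, substitution gives
\begin{equation}\label{eq:psi}
\Psi_d(q)=\frac dk q^k-\P\big(\Poi(dq^{k-1})\ge2\big).
\end{equation}

\begin{lemma}\label{lem:psi}
If $d<d_k$, then $\Psi_d(q)\le-cq^k$ on $[0,1]$. If $d\ge d_k$, then $q_*>0$ is the only positive maximizer of $\Psi_d$. On an open interval containing $[d_k,\infty)$, the function $d\mapsto\Psi_d(q_*)$ has the continuous derivative $q_*^k/k$, and
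\begin{equation}\label{eq:rho}
(k-1)\lambda e^{-\lambda}/q_*\le\rho<1 .
\end{equation}
\end{lemma}

\begin{proof}
The function $\Psi_d(q)/(dq^k)$ extends continuously to $q=0$ with value $-(k-1)/k$, and it is strictly increasing in $d$ for $q>0$. This gives the first claim and the existence of a positive maximizer for $d\ge d_k$.

Next, $\Psi_d'(q)=d(k-1)q^{k-2}(1-q-e^{-dq^{k-1}})$. Positive critical points therefore correspond to solutions $u=dq^{k-1}$ of $d=u/(1-e^{-u})^{k-1}$. The logarithmic derivative of the right side is $1/u-(k-1)/(e^u-1)$, which changes sign once. So there are at most two positive critical points. As $\Psi_d$ decreases near $0$ and near $1$, a positive maximizer must be the larger one.

For $d\ge d_k$, \eqref{eq:psi} and $\Psi_d(q_*)\ge0$ give
\[
k\le\lambda+\frac{\lambda^2}{e^\lambda-1-\lambda}=\E[\Poi(\lambda)\mid\Poi(\lambda)\ge2].
\]
The right side is increasing and is below $3$ at $\lambda=2$. Hence $\lambda>2$, so that $\lambda^2<e^\lambda-1-\lambda$ and $k-1<\lambda$. Bernoulli's inequality yields
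\[
\rho=\frac{(k-1)\lambda e^{-\lambda}}{(1-e^{-\lambda})^{k-1}}\le\frac{\lambda^2}{e^\lambda-\lambda}<1 .
\]
This proves \eqref{eq:rho}. It also shows that $q_*$ is a simple root, so $q_*$ is smooth in $d$ on a slightly larger interval. The derivative follows from $\Psi_d'(q_*)=0$.
\end{proof}

\subsection{Approximate null vectors}

\begin{lemma}\label{lem:net}
Given $K,\delta,\zeta>0$, the following holds for all small $\epsilon>0$ and large $n$. Let $M$ be a $0/1$ matrix with at most $Kn$ rows and at most $Kn$ columns. Suppose that its squared column degrees sum to at most $Kn$ and that $\dim\ker M\le\epsilon n$. Then there is a set $\mathcal N$ of at most $e^{\zeta n}$ vectors with the following property. Whenever
\[
\sum_j|v_j|^{1/2}\le Kn\quad\text{and}\quad\|Mv\|_1\le\epsilon n,
\]
some $\hat v\in\mathcal N$ satisfies $|v_j-\hat v_j|\le\delta$ for all but $\delta n$ coordinates.
\end{lemma}

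\begin{proof}
Take $H$ large, and obtain $v'$ from $v$ by setting to zero the entries with $|v_j|>H^4$. There are at most $Kn/H^2$ such entries, and their columns meet at most $Kn/H$ rows. Delete these rows, as well as the at most $\epsilon n$ rows with $|(Mv)_i|>1$. The remaining matrix $M'$ satisfies $\|M'v'\|^2\le\epsilon n$.

Let $E$ be the span of the eigenvectors of $M'^\top M'$ with eigenvalue at most $\sqrt\epsilon$. Then $v'$ is within distance $\epsilon^{1/4}\sqrt n$ of $E$. By \eqref{eq:luck}, for small $\epsilon$,
\[
\dim E\le\big(2\epsilon+K/H+2K/\log(1/\epsilon)\big)n\le2Kn/H .
\]
For each possible set of deleted rows, take a $\frac14\delta^{3/2}\sqrt n$-net of the ball of radius $H^4\sqrt{Kn}$ in $E$. The union $\mathcal N$ has at most $\exp(C_{K,\delta}\,n\log H/H)$ points. For small $\epsilon$, one of them is within $\frac12\delta^{3/2}\sqrt n$ of $v'$. That point differs from $v$ by more than $\delta$ in at most $\delta n/4+Kn/H^2$ coordinates. Choosing $H$ large finishes the proof.
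\end{proof}

\subsection{A reverse H\"older inequality}

Consider a bipartite multigraph with \emph{variables} on one side and \emph{checks} on the other. Each vertex has prescribed half-edges in $k$ colors. For each color, independently, the half-edges of the two sides are matched uniformly. Assume that, for a constant $K$:
\begin{itemize}
\item each color has at least $n/K$ edges, and $\sum\deg^{10}\le Kn$ on both sides;
\item every variable has degree at least $3$;
\item a prescribed set of checks, of total degree at most $n^{1/10}$, is declared \emph{exceptional}.
\end{itemize}
For a function $v$ on the variables and an edge $h$, let $v_h$ be the value at the variable end of $h$.

\begin{lemma}\label{lem:rh}
With large probability, there are constants $\eta>0$, $\alpha>1$ and $C$ for which the following holds. Let $v,f\ge0$ satisfy
\begin{equation}\label{eq:check}
2\max_{h\sim a}v_h\le\sum_{h\sim a}v_h+f_a
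\end{equation}
at every nonexceptional check $a$. Then:
\begin{itemize}
\item[(i)] if at most $\eta n$ edges have $v_h>\theta\geq0$, then $\sum_hv_h\le10\sum_af_a+Cn\theta$;
\item[(ii)] $|v|_\alpha\le C\big(|f|_{3/2}+n^{-1}\sum_hv_h\big)$.
\end{itemize}
\end{lemma}

Note that $v=|b|$ satisfies \eqref{eq:check} whenever $|\sum_{h\sim a}\pm b_h|\le f_a$ for some choice of signs.

\begin{proof}
\emph{Expansion.} Let $S$ be a set of variables of total degree $D\le\eta n$, and reveal its edges one at a time. Call an edge wasted if it reaches an exceptional check or a check already reached. By H\"older's inequality, these checks have total degree at most $CD^{0.9}n^{0.1}$. So each edge is wasted with conditional probability at most $C(D/n)^{0.9}$. Since $|S|\le D/3$, the probability that some such $S$ wastes more than $0.45D$ edges is at most
\[
\sum_{3\le D\le\eta n}(Cn/D)^{D/3}\,2^D\big(C(D/n)^{0.9}\big)^{0.45D}\le\sum_{3\le D\le\eta n}\big(C(D/n)^{0.07}\big)^D .
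\]
This tends to zero for small $\eta$. Thus w.h.p.\ every such $S$ has at least $0.55D$ nonexceptional neighbors.

Apply this to the sets $\{v>t\}$ and integrate over $t\ge\theta$. The sum of $\max_{h\sim a}v_h$ over the nonexceptional checks is then at least $0.55\sum_h(v_h-\theta)$. Summing \eqref{eq:check} gives (i).

\emph{Growth of balls.} Let $Z_R(j)$ be the total degree of the vertices within distance $R$ of a variable $j$, and condition on the exploration of that ball. If $Z_R\le n/(2K)$, each unmatched half-edge leads to a vertex whose degree has second moment at most $C$. Otherwise $Z_{R+1}\le CZ_R$ trivially. Minkowski's inequality gives $\E Z_{R+1}^2\le C\,\E Z_R^2$. By Markov's inequality, with large probability,
\[
\sum_jZ_R(j)^2\le nC^{R+1}\qquad\text{for all }R\ge0.
\]
For a set $S$ of variables, put $w:=\exp(-\mathrm{dist}(\cdot,S)/100)$ and $\bar w:=n^{-1}\sum\deg\cdot\,w$, where the sum is over all vertices. By Cauchy--Schwarz,
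\[
\bar w\le C^{R+1}(|S|/n)^{1/2}+Ce^{-R/100}.
\]
Optimizing over $R$ gives $\bar w\le C(|S|/n)^c$.

\emph{Weights.} Put $\tilde v:=wv$ and $\kappa:=e^{1/100}-1$. For $h\sim a$ we have $|\tilde v_h-w_av_h|\le\kappa\tilde v_h$. Hence $\tilde v$ satisfies \eqref{eq:check} with $w_af_a+3\kappa\sum_{h\sim a}\tilde v_h$ in place of $f_a$. By Markov's inequality for each of its two factors, $\tilde v_h$ exceeds
\[
\theta:=(2/\eta)^2\,\bar w\,n^{-1}\sum_hv_h
\]
on at most $\eta n$ edges. Since $30\kappa<1/2$, part (i) and H\"older's inequality give
\[
\frac1n\sum_{j\in S}v_j\le\frac1n\sum_h\tilde v_h\le C\big(\bar w^{1/3}|f|_{3/2}+\theta\big)\le C\Big(\frac{|S|}n\Big)^{c}\Big(|f|_{3/2}+\frac1n\sum_hv_h\Big).
\]
So the $s$th largest entry of $v$ is at most $C(s/n)^{c-1}$ times the last factor. This proves (ii) for any $\alpha>1$ with $\alpha(1-c)<1$.
\end{proof}

\subsection{The core}

Throughout this subsection $d>d_k$. Repeatedly delete a row that contains a column of current degree one. The remaining rows, together with the columns they meet, form the \emph{core}. The deletion order exhibits a triangular submatrix, so the deleted rows have full row rank on the noncore columns. Consequently, left null vectors of $X$ are supported on the core, and every null vector of the core submatrix extends to a null vector of $X$.

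Permuting the entries of one factor among the core rows does not affect the deletions. Hence, given the set of core rows and the core degrees, the core consists of $k$ independent uniform matchings, one for each block.

Call a core column \emph{light} if its core degree is two, and \emph{heavy} otherwise. Let $G_1$ be the graph on the core rows and the light columns. Let $F_0$ be the set of core columns. Obtain $F_{t+1}$ from $F_t$ by adding each column that is the only column of some row outside $F_t$. For a fixed $T$, let $G_2$ be the graph on the columns outside $F_T$ and the rows that meet them.

\begin{lemma}\label{lem:core}
\begin{itemize}
\item[(i)] The core has $nq_*^k+o_P(n)$ rows. For each $l\ge2$, every block has $m\P(\Poi(\lambda)=l)+o_P(n)$ columns of core degree $l$. The kernel of the core submatrix has dimension $o_P(n)$.
\item[(ii)] For a suitable $T$, w.h.p.\ every component $\mathcal C$ of $G_1$ or $G_2$ has at most one cycle. Moreover, $\sum_{\mathcal C}|\mathcal C|^l=O_P(n)$ for every $l$, and the cyclic components of $G_1$ have $O_P(1)$ vertices in total.
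\end{itemize}
\end{lemma}

\begin{proof}
In the limiting tree, call a column \emph{strong} if it is the root of an infinite subtree in which every column has a child row and every row keeps all its children. Call a row strong if all its children are strong. A column is strong exactly when it has a strong child row. Iterating \eqref{eq:fp} from $q=1$ shows that this has probability $q_*$. The number of strong child rows is $\Poi(\lambda)$.

(i) The expected rank is concave in $n$. By Lemmas~\ref{lem:known} and~\ref{lem:psi}, its limit after division by $m$ has derivative $1-q_*^k$ in $d$. Hence the probability that a row lies in the span of the others tends to $q_*^k$. Such a row belongs to the core.

Conversely, a core row survives $R$ rounds of simultaneous deletions. The probability of this local event tends to $q_*^k$ as $m\to\infty$ and then $R\to\infty$. So the core and the set of survivors differ by a vanishing fraction of the rows. It follows that the graph marked by its core converges locally to the tree marked by its core.

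The root of the tree is in the core exactly when it has at least two strong child rows, and these are then its core rows. This gives the counts. By \eqref{eq:psi}, core rows outnumber core columns by $p\Psi_d(q_*)+o_P(n)$. By Lemma~\ref{lem:known}, this is also the dimension of the left kernel up to $o_P(n)$. The last claim of (i) follows.

(ii) If a strong column has just one strong child row, pass to the children of that row and repeat. By \eqref{eq:rho}, this branching process dies out, and it ends at core columns. So a strong root lies in some $F_t$. We can therefore fix $T$ and $u>1-q_*$, with $\rho':=(k-1)du<1$, such that w.h.p.\ each block has at most $um$ columns outside $F_T$.

We count copies of a connected bipartite pattern with $l=O(\log^2n)$ rows, $s$ columns, $e$ edges, boundedly many leaves, and $\chi:=e-l-s+1\le2$ independent cycles. Then $s=l+O(1)$. There are at most $k(k-1)^{s-1}$ admissible assignments of its columns to blocks.

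For $G_1$, take patterns whose columns have degree two, and condition on core counts as in (i). Let $n_0$ be the number of core rows. Given the previously revealed pairs, two specified rows share a light column in a specified block with probability at most $(\lambda e^{-\lambda}/q_*+o(1))/n_0$. There are at most $n_0^l$ choices of rows.

For $G_2$, take patterns whose rows have degree at least two. Deleting rows that have at least two columns outside $F_T$ changes none of $F_0,\dots,F_T$. For a specified set of $l$ rows, we may thus compute $F_T$ from the other rows, which are independent of them. On the event above, the expected number of copies for each block assignment is at most $n^l(um)^sm^{-e}$.

In both cases the expected number of copies is at most
\[
Cn^{1-\chi}(\rho'+o(1))^l .
\]
In particular, w.h.p.\ no path has $\log^2n$ rows, so the restriction on $l$ is harmless. The patterns are subdivisions of finitely many graphs. Hence at most $Cl^C$ of them have $l\ge1$ rows, even when boundedly many vertices are marked. Now sum over $l$ for three kinds of pattern.
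\begin{itemize}
\item Minimal patterns with $\chi=2$ contribute $O(1/n)$, which excludes components with two cycles.
\item Cycles with a path attached contribute $O(1)$, which bounds the total size of the cyclic components.
\item Trees spanning a fixed number of marked vertices contribute $O(n)$, which bounds the moments of the component sizes.
\end{itemize}
For $G_1$ this counts the rows of a component, which suffices because rows have degree at most $k$. For $G_2$ it counts the columns, and the rows are covered by H\"older's inequality and the degree moments.
\end{proof}

We shall use two more elementary facts.

First, suppose that the graph of a $0/1$ matrix $M$ has at most one cycle. Every subgraph then has at most two perfect matchings, so all minors lie in $\{0,\pm1,\pm2\}$. Cramer's rule on a maximal nonsingular submatrix shows that
\begin{equation}\label{eq:cramer}
\text{a solvable system $Mb=y$ has a solution with }\|b\|_\infty\le2\|y\|_1 .
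\end{equation}

Second, call a $0/1$ matrix $M$ \emph{tame} if $\sum\deg^l=O_P(n)$ over its rows and columns, for every $l$. Then, with large probability,
\begin{equation}\label{eq:tame}
|Mv|_{\alpha_1}\le C|v|_{\alpha_2}\quad\text{for all $v$, when }1\le\alpha_1<\alpha_2 .
\end{equation}
Indeed, $\sum_i|(Mv)_i|^{\alpha_1}\le\sum_{i,j}M_{ij}\deg(i)^{\alpha_1-1}|v_j|^{\alpha_1}$. Apply H\"older's inequality over the edges, and then once more over the columns.

\section{Proofs omitted in the main text}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Put $M:=X^\top$ if $d<d_k$, and $M:=X$ if $d>d_k$. Steps 1--3 show that, with large probability, for some constant $\alpha\in(1,2)$,
\begin{equation}\label{eq:key}
\text{for every $v$ there is $v'$ with }Mv'=Mv\text{ and }|v'|_\alpha\le C|Mv|_2 .
\end{equation}

\emph{Step 1: the case $d<d_k$.} Given the column degrees, Lemma~\ref{lem:rh} applies with the rows as variables and the columns as checks. We use it with $|v|$ and $f=|X^\top v|$. By its part (ii), it is enough to prove
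\begin{equation}\label{eq:l1}
\|v\|_1\le C\|X^\top v\|_1\qquad\text{for all }v\in\R^n .
\end{equation}
By the Hahn--Banach theorem, \eqref{eq:l1} also gives the last statement of the theorem.

Pair the columns within each block, leaving one out if $m$ is odd. Divide the pairs into $L$ groups, each containing $m/(2L)+O(1)$ pairs from every block. Fix a group, and obtain $X'$ by replacing each of its pairs by the sum of the two columns. Given $X'$, the entries of a merged column are assigned to the two original columns by independent fair coins.

Let $\phi(u):=e^{-u}-1+u\in[0,u^2/2]$. The merged columns have asymptotically $\Poi(2d)$ degrees, in the same proportion in every block. So \eqref{eq:rank} gives
\[
\frac{n-\rank X'}p\to\max_q\Big\{\Big(1-\frac1L\Big)\phi(dq^{k-1})+\frac{\phi(2dq^{k-1})}{2L}-\frac{d(k-1)}kq^k\Big\}.
\]
The expression in braces is at most $\Psi_d(q)+d^2q^{2k-2}/L$. By Lemma~\ref{lem:psi}, we can fix $L$ so that the maximum is zero.

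Choose $\theta$ small, then $\delta$ much smaller, and then $\epsilon$. Let $\mathcal N$ be the set from Lemma~\ref{lem:net} for $X'^\top$, with $\zeta=\theta/10$. Call a merged column \emph{active} for $\hat v\in\mathcal N$ if it contains a row with $|\hat v_i|>\theta$.

The difference between the two corresponding entries of $X^\top\hat v$ is a sum $\sum\pm\hat v_i$ with fair signs. For an active column, it exceeds $\theta$ in absolute value with probability at least $1/2$. These events are independent across merged columns. Suppose that $\hat v$ has at least $\theta n$ active columns. By Hoeffding's inequality, except with probability $e^{-\theta n/8}$,
\begin{equation}\label{eq:many}
\#\{j:|(X^\top\hat v)_j|\ge\theta/2\}\ge\theta n/4 .
\end{equation}
So w.h.p.\ \eqref{eq:many} holds for all such $\hat v$ and all $L$ groups.

Now suppose that $\|v\|_1=n$ and $\|X^\top v\|_1\le\epsilon n$. Since $\|X'^\top v\|_1\le\|X^\top v\|_1$, the vector $v$ has an approximation $\hat v\in\mathcal N$. Discard the at most $k\delta n$ columns that meet a coordinate with $|v_i-\hat v_i|>\delta$. On the others, $X^\top\hat v$ has $\ell_1$ norm at most $(\epsilon+k\delta)n$. The count in \eqref{eq:many} is therefore at most
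\[
k\delta n+2(\epsilon+k\delta)n/\theta<\theta n/4 .
\]
Hence $\hat v$ has fewer than $\theta n$ active columns. By \eqref{eq:deg}, at most $C\sqrt\theta\,n$ of the rows meeting the group have $|v_i|>2\theta$.

All but $o(n)$ rows meet some group, so at most $CL\sqrt\theta\,n$ rows have $|v_i|>2\theta$. For small $\theta$, Lemma~\ref{lem:rh}(i) gives $kn\le10\epsilon n+C\theta n$, a contradiction. This proves \eqref{eq:l1}.

\emph{Step 2: the heavy columns when $d>d_k$.} Condition on the core rows, the core degrees and $G_1$. Take the heavy columns as variables and the components of $G_1$ as checks. The half-edges of a component are the entries of its rows that are not in light columns. Declare the cyclic components exceptional. By Lemma~\ref{lem:core}, the hypotheses of Lemma~\ref{lem:rh} hold with large probability.

The rows of a tree component $a$ can be signed alternately so that its light columns cancel. Hence, for every $b\in\R^p$, the absolute values of its heavy entries satisfy \eqref{eq:check} with
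\[
f_a:=\sum_{i\in a}|(Xb)_i| .
\]
Write $\|b\|_*:=\sum_h|b_h|$ for the $\ell_1$ norm of the heavy entries, weighted by core degree. Let $\mathcal K\subset\ker X$ consist of the vectors that are constant on each block, with the $k$ constants summing to zero.

We normalize $b$ twice without changing $Xb$. First, add an element of $\mathcal K$ that minimizes $\|b\|_*$. Second, use \eqref{eq:cramer} to replace the light entries in each component $a$ so that
\begin{equation}\label{eq:light}
|b_j|\le2\Big(f_a+\sum_{h\sim a}|b_h|\Big)\qquad\text{for light }j\in a .
\end{equation}
The second change is a null vector of the core submatrix, and we extend it to a null vector of $X$. We claim that every normalized $b$ satisfies
\begin{equation}\label{eq:heavy}
\|b\|_*\le C\|Xb\|_1 .
\end{equation}
It suffices to exclude $\|b\|_*=n$ and $\|Xb\|_1\le\epsilon n$ for some small $\epsilon$. For such a $b$, \eqref{eq:light}, Cauchy--Schwarz and Lemma~\ref{lem:core}(ii) give $\sum_{j\in F_0}|b_j|^{1/2}\le Kn$ with a constant $K$.

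Fix a small $\theta$. For $d'\in(d_k,d)$, let $J\subset F_0$ be the set of core columns of the first $\lfloor d'm\rfloor$ rows. By Lemma~\ref{lem:core}(i), we can choose $d'$ so that $|F_0\setminus J|\le\theta n$ w.h.p. Condition on these rows. Each later row lies inside $J$ with probability at least $c$. If it does, its columns $j_1,\dots,j_k$ are independent and uniform in the $k$ blocks of $J$.

Call $\hat b\in\R^J$ \emph{flat} if
\[
\P(|\hat b_{j_1}+\dots+\hat b_{j_k}|>\theta)<\theta .
\]
By Chernoff's bound, there is $\zeta=\zeta(\theta,d')>0$ with the following property. If $\hat b$ is not flat then, except with probability $e^{-2\zeta n}$, at least $\zeta n$ later rows inside $J$ have $|x_i^\top\hat b|>\theta$.

Apply Lemma~\ref{lem:net} to the core submatrix of the first rows, with this $\zeta$ and a small $\delta$. W.h.p.\ the preceding property holds for every $\hat b\in\mathcal N$ that is not flat. However, if $\hat b$ approximates the restriction of $b$ to $J$, then by \eqref{eq:deg} the number of such rows is at most
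\[
C\sqrt\delta\,n+(\epsilon+k\delta)n/\theta<\zeta n .
\]
So this $\hat b$ is flat.

By independence and Fubini's theorem, there are numbers $t_g$ with $\P(|\hat b_{j_g}-t_g|>\theta)<\theta$ for $g=1,\dots,k$. When $(k+1)\theta<1$, flatness then forces $|\sum_gt_g|\le(k+1)\theta$. Hence some $b^0\in\mathcal K$ satisfies $|b_j-b_j^0|\le C\theta$ on all but $C\theta n$ core columns. By minimality, \eqref{eq:deg} and Lemma~\ref{lem:rh}(i),
\[
n\le\|b-b^0\|_*\le10\epsilon n+C\theta n .
\]
This is false for small $\theta$ and $\epsilon$, which proves \eqref{eq:heavy}.

\emph{Step 3: the other columns when $d>d_k$.} The matrices $X$ and $X^\top$ are tame. By Lemma~\ref{lem:core}(ii), so are the incidence matrices between the vertices and the components of $G_1$ or $G_2$. Thus \eqref{eq:tame} gives $|f|_{3/2}\le C|Xb|_2$. By \eqref{eq:heavy} and Lemma~\ref{lem:rh}(ii), the heavy entries of a normalized $b$ have $|\cdot|_\alpha$ norm at most $C|Xb|_2$, for some $\alpha\in(1,3/2)$.

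We extend this bound in finitely many stages. Each uses \eqref{eq:tame} and lowers $\alpha$ by an arbitrarily small amount.
\begin{itemize}
\item For the light columns, use \eqref{eq:light}.
\item On $F_{t+1}\setminus F_t$ with $t<T$, use the entrywise bound $|b|\le X^\top(|Xb|+X|b\mathbf 1_{F_t}|)$.
\item On each component of $G_2$, the entries of $b$ solve a system with right side $Xb-X(b\mathbf 1_{F_T})$. Replace them by a solution satisfying \eqref{eq:cramer}, which leaves $Xb$ unchanged.
\end{itemize}
This proves \eqref{eq:key}.

\emph{Step 4: counting eigenvalues.} Fix a design satisfying \eqref{eq:key}, and let $\alpha'>2$ be the exponent conjugate to $\alpha$. Let $\Pi$ be the spectral projection of $M^\top M$ onto $(0,t]$. Take $\xi\sim N(0,\Pi)$ and $v:=(M^\top M)^\dagger\xi$. Since $\xi\perp\ker M$,
\[
\|Mv\|^2=\xi^\top v=\xi^\top v'\le n|\xi|_{\alpha'}|v'|_\alpha\le C\sqrt n\,|\xi|_{\alpha'}\|Mv\| .
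\]
Hence $\|\xi\|^2/t\le\|Mv\|^2\le Cn|\xi|_{\alpha'}^2$. Because $\Pi_{jj}\le1$, we have $\E|\xi|_{\alpha'}^{\alpha'}\le C\Tr(\Pi)/n$. Taking expectations over $\xi$ gives
\[
\frac{\Tr(\Pi)}{nt}\le C\Big(\frac{\Tr(\Pi)}n\Big)^{2/\alpha'} .
\]
That is, $\Tr(\Pi)\le Cnt^{\alpha'/(\alpha'-2)}$. The matrices $M^\top M$ and $X^\top X$ have the same positive eigenvalues, so the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var} and Corollary~\ref{cor:risk}]
Put $G:=(XX^\top)^\dagger$ and $Q:=I-X^\dagger X$. By Theorem~\ref{thm:small} and a dyadic sum, the eigenvalues in $(0,t]$ contribute at most $Ct^c$ to $\Tr(G)/m$, with large probability. Together with Lemma~\ref{lem:known}(i), this shows that
\begin{equation}\label{eq:G}
V(d)<\infty,\qquad\Tr(G)/m\to V(d)\ \text{in probability},\qquad\|G\|=o_P(n).
\end{equation}

Let $\Gamma$ be the diagonal matrix equal to $\tau_g^2$ on block $g$. The conditional second moment matrix of $\hat\beta-\beta$ is
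\[
\frac{r^2}kQ+(I-Q)\Gamma(I-Q)+X^\dagger\Omega_0X^{\dagger\top},
\]
and the last two terms form the variance component. Each term has norm $o_P(n)$. The matrix $\Sigma-I/m$ has rank at most $k$ and norm at most $k/m$. So we may replace $\Sigma$ by $I/m$, and it remains to find the three traces divided by $m$.

The first tends to $r^2\nu(d)$ by Lemma~\ref{lem:known}(ii). For the second, $z(X^\top X+zI)^{-1}-Q$ is positive semidefinite with trace at most $z\Tr(G)$. By Lemma~\ref{lem:known}(i), the diagonal of $Q$ therefore has limiting average $\nu(d)$ on every block. The second trace thus tends to $\tau^2(1-\nu(d))$.

The third is $\Tr(G\Omega_0)/m$. The rows of $X$ are exchangeable, so we may condition on $G$ and permute its indices by a uniform permutation $\pi$. The diagonal part $\sum_iG_{\pi(i)\pi(i)}(\Omega_0)_{ii}$ has mean $\Tr(G)\Tr(\Omega_0)/n$. Its variance is at most $C\sum_iG_{ii}^2\le C\|G\|\Tr(G)=o_P(n^2)$.

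For a symmetric matrix $B$, let $s_2(B)$, $s_3(B)$ and $s_4(B)$ be the sums of $B_{ij}^2$, $B_{ij}B_{il}$ and $B_{ij}B_{lu}$ over distinct indices. The off-diagonal part has second moment
\[
\frac{2s_2(G)s_2(\Omega_0)}{(n)_2}+\frac{4s_3(G)s_3(\Omega_0)}{(n)_3}+\frac{s_4(G)s_4(\Omega_0)}{(n)_4},
\]
where $(n)_l$ is the falling factorial. If $B^\circ$ is $B$ with its diagonal set to zero, then
\[
s_2=\|B^\circ\|_F^2,\qquad s_3=\|B^\circ\mathbf 1\|^2-s_2,\qquad s_4=(\mathbf 1^\top B^\circ\mathbf 1)^2-4s_3-2s_2 .
\]
So $s_2$ and $s_3$ are $O(n\|B\|^2)$, and $s_4$ is $O(n^2\|B\|^2)$. The second moment is therefore $O(\|G\|^2)=o_P(n^2)$. By \eqref{eq:G}, the third trace tends to $\sigma^2V(d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:peak}]
The convergence in \eqref{eq:G} holds along every sequence with $n/m\to d\neq d_k$. A diagonal argument therefore gives continuity.

For $d\le d_k$ we have $n-\rank X=o_P(n)$, so Lemma~\ref{lem:known} gives
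\begin{equation}\label{eq:Vrow}
V(d)=\lim_{z\searrow0}d\,\E(z+W_z)^{-1}=d\,\E[1/W_0].
\end{equation}
Here $W_0$ has mean $k\nu(d)=k-d$ and equals $k$ with positive probability. Jensen's inequality gives $V(d)>d/(k-d)=1/(\gamma-1)$. Couple the trees for different $d$ by deleting rows independently. Then $W_0$ increases to $k$ as $d\searrow0$. Since $\gamma V=k\,\E[1/W_0]$, dominated convergence completes the proof of (iii).

For the remaining claims, let $(d,z)$ be close to $(d_k,0)$. Realize $A=A_z$ on the tree, with strong vertices defined as in Lemma~\ref{lem:core}, and call the other vertices \emph{weak}. All constants below are uniform in $(d,z)$.

Let $\mathcal P$ be a property of the subtree below a column. Let $\mathcal E_i$ be the event that $\mathcal P$ holds for all children of row $i$, and also for the root once row $i$ is removed. If $A^{(i)}$ is the value at the root after this removal, then $A/S_i=A^{(i)}/(A^{(i)}+S_i)$. The Mecke formula for Poisson processes and symmetry give
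\begin{equation}\label{eq:palm}
\E\sum_i\frac A{S_i}\mathbf 1_{\mathcal E_i}=\frac dk\,\E\Big[1-\frac z{z+W_z};\ \text{all $k$ subtrees have }\mathcal P\Big].
\end{equation}

\emph{Step 1: the small values of $A$ have a single scale.} Fix a small $\epsilon>0$. Let $t$ and $t'$ be quantiles of $A$ of orders $\epsilon$ and $q_*-\epsilon$. From $\epsilon/t\le\E[1/A]\le1+d/z$, we get $z\le Ct$. We claim that $t'\le Ct$.

Otherwise $t'/t\to\infty$ along a sequence $(d,z)\to(d_k,0)$. By the pigeonhole principle, there are scales $s$ with $t\ll s\ll t'$ such that $|\log(A/s)|\to\infty$ in probability. In particular $z\ll s\ll1$. Along a subsequence, $\P(A\le s)\to q\in(0,q_*)$.

Call a row small if all its children have $A\le s$. In probability, $S_i/s$ tends to $0$ for small rows and to $\infty$ for the others. So, with probability tending to one, the root has $A\le s$ exactly when it has a small child row. In that case, the sum of $A/S_i$ over the small rows tends to one.

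It follows that $q$ solves \eqref{eq:fp} with $d=d_k$. Also, for $\mathcal P=\{A\le s\}$, the left side of \eqref{eq:palm} tends to $\P(\Poi(d_kq^{k-1})\ge2)$. The right side has limit at most $d_kq^k/k$. By \eqref{eq:psi}, $\Psi_{d_k}(q)\ge0$, which contradicts Lemma~\ref{lem:psi}.

\emph{Step 2: moment bounds.} We show that
\begin{equation}\label{eq:mom}
\E[1/A]\le C/t,\qquad\E[1/A;\text{weak}]\le C,\qquad\E[A\mid\text{strong}]\le Ct .
\end{equation}
The expectations are finite because $z>0$. Each $S_i$ contains at least two copies of $A$. Splitting according to whether the first copy is below $t$ gives
\[
\E[1/A]=1+d\,\E[1/S_1]\le1+d\big(1/t+\epsilon\,\E[1/A]\big).
\]
This proves the first bound for small $\epsilon$.

The strong and weak child rows form independent Poisson processes, and every weak row has a weak child. Hence
\[
\E[1/A;\text{weak}]=(1-q_*)\big(1+d\,\E[1/S_1;\text{weak}]\big)\le1+\rho\,\E[1/A;\text{weak}].
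\]
This proves the second bound, and also that $\E[1/S_1;\text{weak}]\le C$.

It follows that $\P(A>t',\text{strong})\le\epsilon+Ct'$. If $Ct'>\epsilon$, the third bound follows from $A\le1$ and Step 1. Otherwise, put $\bar A:=\E[A\mid\text{strong}]$, and let $S',S''$ be independent sums of $k-1$ strong copies of $A$. We have $A\le S_i$ for all $i$. Distinguishing one strong child row from several and using \eqref{eq:rho}, we get
\[
\bar A\le z+\rho\bar A+\E\min(S',S'')\le z+\rho\bar A+(k-1)t'+\frac{2\epsilon(k-1)^2}{q_*}\bar A .
\]
For small $\epsilon$, this proves the third bound.

\emph{Step 3: the size of $t$.} Apply \eqref{eq:palm} to the property of being strong. Since $A(1+\sum_i1/S_i)=1$, \eqref{eq:psi} gives
\[
\Psi_d(q_*)=I_1-I_2,
\]
where
\begin{align*}
I_1&:=\frac dk\,\E\Big[\frac z{z+W_z};\ \text{all $k$ subtrees strong}\Big],\\
I_2&:=\E\Big[A\Big(1+\sum_{i\text{ weak}}\frac1{S_i}\Big);\ \text{at least two strong child rows}\Big].
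\end{align*}
By \eqref{eq:mom} and Jensen's inequality, $I_1\asymp z/t$ and $I_2\ge ct$. Bounding $A$ by the value $S_i$ of one strong row, which is independent of the weak rows, gives $I_2\le Ct$. Hence $I_1I_2\asymp z$. By Lemma~\ref{lem:psi}, $\Psi_d(q_*)$ has the sign and the order of $d-d_k$. For fixed $d$ and all sufficiently small $z$, we conclude that
\[
t\asymp d_k-d\quad(d<d_k),\qquad t\asymp\sqrt z\quad(d=d_k),\qquad t\asymp\frac z{d-d_k}\quad(d>d_k).
\]

By \eqref{eq:mom}, $\E(z+W_z)^{-1}\asymp1/t$. So \eqref{eq:Vrow} gives $V(d_k)=\infty$ and proves (ii) for $d<d_k$.

For $d>d_k$, put $\Delta:=A_z-A_0$, so that $V(d)=k\lim_{z\searrow0}\E\Delta/z$ by \eqref{eq:V}. Since $t\to0$, \eqref{eq:mom} shows that $A_0=0$ at strong roots and that $\E[\Delta;\text{strong}]\asymp t$. In \eqref{eq:rde} we have $\partial A/\partial S_i=(A/S_i)^2\le1$. Hence
\[
\E[\Delta;\text{weak}]\le(1-q_*)\,d\,\big(z+(k-1)\E\Delta\big)\le Cz+\rho\,\E\Delta .
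\]
Thus $\E\Delta\asymp t\asymp z/(d-d_k)$, which proves (ii) for $d>d_k$.
\end{proof}

\end{document}
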